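# Least squares with current status data: exact rates with many covariates, and root-$n$ consistency from irrelevant ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semiparametric least squares (SLS) estimator of Ma (2005) fits the accelerated failure time model to current status data, with no constraint on the error distribution function. We find its exact rate when the regression function has many degrees of freedom. Throughout, the error density is Lipschitz and bounded away from zero on a compact support, and the inspection times have a smooth density that covers this support.

With $d$ covariates forming i.i.d. bounded blocks and $\log n\ll d\ll n^{1/3}$, the Euclidean error has exact order $d^{1/3}n^{-4/9}$. If the inspection times are also uniform, the error in one block has order $d^{-1/6}n^{-4/9}$, which *decreases* with $d$. In that design, for $\log n\ll d\le n^\gamma$ with $\gamma<1/2$, a block is estimated $\sqrt n$-consistently if and only if $d$ is at least of order $n^{1/3}$. Appending enough pure noise covariates therefore yields $\sqrt n$-consistency, and their fitted coefficients give confidence intervals with asymptotically exact coverage.

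In the partly linear model, with the truth interior to a Sobolev ball of order $m\ge2$, the nonparametric component has exact rate $n^{-4m/(9m+3)}$. This is polynomially slower than the usual $n^{-m/(2m+1)}$.

*Key words and phrases:* AFT model, current status data, growing dimension, isotonic regression, partly linear model.

## 1. Introduction

In a tumorigenicity experiment or a cross-sectional study of infection, each subject is examined once, and the record shows only whether the event of interest has already happened. With failure time $Y$, inspection time $T$ and covariate $Z$, we see $n$ independent copies of $(T,\Delta,Z)$, where $\Delta=1\{Y\le T\}$. The accelerated failure time (AFT) model is

$$Y=\theta_0(Z)+\varepsilon,\qquad \theta_0\in\Theta,\tag{1}$$

where $\varepsilon$ has an unknown distribution function $F_0$. Ma [14] proposed the SLS estimator

$$(\hat\theta,\hat F)\in\arg\min_{\theta\in\Theta,\,F}\ \sum_{i=1}^n\{\Delta_i-F(T_i-\theta(Z_i))\}^2,\tag{2}$$

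in which $F$ ranges over all distribution functions. For $\theta(z)=\beta'z$ in fixed dimension, that paper states $\sqrt n$-normality of $\hat\beta$ and validity of the weighted bootstrap, with sketched proofs. It motivates (2) by the cost of sieve methods when covariates are numerous. It ends by proposing (2) for the partly linear model, where similar results are expected.

Later work established less. Murphy, van der Vaart and Wellner [16] obtained the bound $O_p(n^{-1/3})$ for the likelihood analogue. Balabdaoui, Durot and Jankowski [1] obtained it for least squares, together with bounds that grow polynomially in the dimension. Dai et al. [5] give bounds of this type for a sparse iterative estimator. Groeneboom and Hendrickx [7] reach the rate $\sqrt n$ by replacing minimization with a score equation. Balabdaoui and Groeneboom [2] list $\sqrt n$-consistency of the least squares estimator as open.

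For nonparametric covariate effects, Ma and Kosorok [15] prove a cube-root bound in a related transformation model. Horowitz and Mammen [9] attain the usual smoothing rate when the unknown link is also penalized for roughness. We know of no exact rate for (2) in growing dimension or in the partly linear model.

This article gives exact rates in both settings, under the assumptions of Sections 2.1 and 3. There are three findings.

1. For $\log n\ll d\ll n^{1/3}$, the error $|\hat\beta-\beta_0|$ has order $d^{1/3}n^{-4/9}$, which exceeds $(d/n)^{1/2}$.
2. Under uniform inspection, adding irrelevant covariates *improves* the estimates of the relevant coefficients. They become $\sqrt n$-consistent exactly when $d$ reaches the order $n^{1/3}$.
3. Over a Sobolev ball of order $m\ge2$ the rate is $n^{-4m/(9m+3)}$. For $m=2$ this is $n^{-8/21}$, strictly between $n^{-1/3}$ and $n^{-2/5}$.

Section 2 treats the linear model and inference, and Section 3 the partly linear model. Section 4 has concluding remarks. All proofs are in the Appendix.

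## 2. Semiparametric Least Squares with Many Covariates

### 2.1. Estimation

Put $U=T-\theta_0(Z)$. The following conditions are in force throughout. The law of $(T,Z)$ and the function $\theta_0$ may depend on $n$, but $F_0$ and the constants do not.

**(A1)** $\varepsilon$ is independent of $(T,Z)$ and has support $[0,1]$. On $[0,1]$ its density $f_0$ is Lipschitz and bounded away from zero.

**(A2)** For some $K,\tau>0$, the conditional density $q(u|z)$ of $U$ given $Z=z$ is at most $K$. On $[-3\tau,1+3\tau]$ it is at least $1/K$, and its first two derivatives in $u$ are bounded by $K$.

Any compact interval reduces to $[0,1]$ by a change of location and scale. Condition A2 lets $T$ depend on $Z$, and requires the inspections to cover the support of the errors. This differs from [14], where $F_0$ stays away from 0 and 1 on the observable range.

For the linear model we use two more conditions.

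**(A3)** $Z=(Z^{(1)},\dots,Z^{(k)})$ consists of i.i.d. blocks from a fixed bounded distribution on $\mathbb R^{d_0}$ with nonsingular covariance. The dimension $d=kd_0$ satisfies $d/\log n\to\infty$ and $d\le n^\gamma$ for some $\gamma<1/2$. Also $\Theta=\{\beta'z:|\beta|\le K\}$ and $|\beta_0|\le K-1$, where $|\cdot|$ is the Euclidean norm.

**(A4)** On $[-3\tau,1+3\tau]$, $q(u|z)$ does not depend on $z$.

Conditions A2 and A4 hold under *uniform inspection*. By this we mean that $T$ is independent of $Z$ and uniform on a fixed interval containing the range of $Y$ with margin $3\tau$.

The minimizer in (2) is not unique. Breaking ties among the $T_i-\beta'Z_i$ cannot increase the criterion, so the minimizing $\beta$ form a set of positive volume. In Theorems 2 and 3, $\hat\beta$ is drawn uniformly from this set. Theorems 1 and 4 hold for any minimizer.

### 2.2. Rate calculation

The following heuristic explains the exponents; it is not used in the proofs. The fitted $F$ has about $n^{1/3}$ jumps of size $n^{-1/3}$. Changing $\beta$ by $\rho\le n^{-1/3}$ carries about $n\rho$ observations across each jump. The criterion then changes by a random amount of order $(n^{2/3}\rho)^{1/2}$. Searching in $d$ directions multiplies this by $\sqrt d$, while the expected criterion rises by about $n\rho^2$. Balancing the two as in Kim and Pollard [11] gives $\rho=d^{1/3}n^{-4/9}$.

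This grows more slowly than $\sqrt d$. If the error is shared equally among the coordinates, each share therefore shrinks as $d$ grows.

### 2.3. Asymptotic results

Write $X_n\asymp_p r_n$ if both $X_n/r_n$ and $r_n/X_n$ are $O_p(1)$.

**Theorem 1** (Convergence rate)**.** *Under* A1–A3,
$$|\hat\beta-\beta_0|=O_p\big(d^{1/3}n^{-4/9}+(d/n)^{1/2}\big).$$
*If $d=o(n^{1/3})$, then $|\hat\beta-\beta_0|\asymp_p d^{1/3}n^{-4/9}$.*

Let $\beta^{(j)}$ be the coefficient of $Z^{(j)}$.

**Theorem 2** (Threshold for $\sqrt n$-consistency)**.** *Under* A1–A4, *the following hold.*

(i) $|\hat\beta^{(1)}-\beta_0^{(1)}|=O_p(d^{-1/6}n^{-4/9}+n^{-1/2})$.

(ii) *If $d=o(n^{1/3})$, there is $c>0$ such that*
$$\liminf_n P\big(|\hat\beta^{(1)}-\beta_0^{(1)}|\ge c\,d^{-1/6}n^{-4/9}\big)>0.$$

(iii) $\sqrt n(\hat\beta^{(1)}-\beta_0^{(1)})=O_p(1)$ *if and only if* $\liminf_n d\,n^{-1/3}>0$.

### 2.4. Inference

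Consider a study with uniform inspection and one bounded covariate vector $Z^{(1)}$ of known distribution, as in a designed experiment. For each subject, simulate $k-1$ independent copies of this vector, with $k=\lceil n^{1/3}\rceil$, and enter them in (2) as additional covariates. By Theorem 2, $\hat\beta^{(1)}$ is $\sqrt n$-consistent.

The same fit also replaces the bootstrap. Fix $0<\alpha<1$ and $v\in\mathbb R^{d_0}\setminus\{0\}$. Let $\hat c_\alpha$ be the $\lceil(1-\alpha)k\rceil$-th smallest of $|v'\hat\beta^{(2)}|,\dots,|v'\hat\beta^{(k)}|$.

**Theorem 3** (Validity of the intervals)**.** *Under* A1–A4, *if $\beta_0^{(j)}=0$ for $j\ge2$, then*
$$P\big(|v'\hat\beta^{(1)}-v'\beta_0^{(1)}|\le\hat c_\alpha\big)\to1-\alpha,\qquad \hat c_\alpha=O_p(d^{-1/6}n^{-4/9}+n^{-1/2}).$$

Artificial covariates have been used to calibrate variable selection [3, 19]. Symmetry of the design has been used to pass from norms to coordinates in robust regression [6]. What is different here is that the artificial covariates improve the rate.

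## 3. The Partly Linear Model

We now take $\theta(z)=\beta'z_1+g(z_2)$, the extension proposed in [14].

**(A5)** The law of $Z=(Z_1,Z_2)$ and the pair $(\beta_0,g_0)$ are fixed. $Z_1$ is bounded and $E\operatorname{cov}(Z_1|Z_2)$ is nonsingular. $Z_2\in[0,1]$ has a density bounded away from zero and infinity. For an integer $m\ge2$, $\Theta$ is defined by $|\beta|\le K$ and $\int_0^1\{g^2+(g^{(m)})^2\}\le M$, and $g_0$ satisfies the last inequality strictly.

Additive constants in $g$ are absorbed by $F$. We therefore measure error by $\operatorname{sd}(g)=\{\operatorname{var}g(Z_2)\}^{1/2}$.

**Theorem 4** (Exact rate)**.** *Under* A1, A2 *and* A5,
$$\operatorname{sd}(\hat g-g_0)\asymp_p n^{-4m/(9m+3)},\qquad |\hat\beta-\beta_0|=O_p(n^{-4m/(9m+3)}).$$

This slow rate is not forced by the model. Under uniform inspection on $[-L,L]$ we have $E\{L(1-2\Delta)|Z\}=\theta_0(Z)+E\varepsilon$, as in Lewbel [13]. Ordinary least squares over $\Theta$ with an intercept then attains $n^{-m/(2m+1)}$ [17], without knowledge of $F_0$.

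## 4. Concluding Remarks

The rates in both models come from the roughness of the profile criterion. The upper bounds rest on a sharp concentration inequality for its increments. The lower bounds construct a competitor to $\theta_0$ that moves observed failures across the jumps of the isotonic fit.

Our results do not cover fixed $d$ in the linear model, and they give neither a limit law nor efficiency. Theorems 2 and 3 use the symmetry provided by A4, and we do not know whether they hold without it. The bound on $\hat\beta$ in Theorem 4 is not claimed to be sharp.

## Appendix

**Notation.** The letters $c,C$ denote positive constants that do not depend on $n$ or $d$, and $n$ is taken large. Put $\omega=n^{-1/3}$ and $\mathbb I=[-\tau,1+\tau]$. We write $\|\cdot\|_p$ for the $L_p(P)$ norm. For a function $h$ of $z$, let
$$V_i=U_i+h(Z_i),\qquad S(h)=\min_F\sum_i\{\Delta_i-F(V_i)\}^2 .$$
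Adding a constant to $h$ does not change $S(h)$. So the estimator corresponds to a minimizer $\hat h$ of $S$ over
$$\mathcal H=\{\theta_0-\theta-E(\theta_0-\theta)(Z):\theta\in\Theta\},$$
and we shift $\hat F$ accordingly.

Under A3, $h=b'(z-EZ)$ with $b=\beta_0-\beta$, and
$$c|b|\le\|h\|_2\le\|h\|_4\le C|b|,\qquad \|h\|_\infty\le C\sqrt d\,|b|.\tag{3}$$
Under A5, $h=b'(z_1-EZ_1)+h_2(z_2)$ with $Eh_2=0$, and
$$|b|+\|h_2\|_2\le C\|h\|_2,\qquad \|h\|_\infty\le C\|h\|_2^{1-1/(2m)},\qquad \log N(\epsilon,\mathcal H,\|\cdot\|_\infty)\le C\epsilon^{-1/m}.\tag{4}$$
These follow from conditioning on $Z_2$, the Sobolev interpolation inequality, and the entropy bound for Sobolev balls [17]. The first two also hold for differences of elements of $\mathcal H$.

### A.1. A preliminary rate

**Technical tool 1.** *Let $\rho_n=\omega+(d/n)^{1/2}$ under* A3 *and $\rho_n=\omega$ under* A5. *Uniformly over all minimizers, $\|\hat h\|_2=O_p(\rho_n)$ and $\sup|\hat F-F_0|=O_p(\rho_n^{2/3})$.*

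**Proof.** *Identification.* Let $\mathcal F_\rho$ be the set of functions $F(U+h)$, $h\in\mathcal H$, within $L_2(P)$ distance $\rho$ of $F_0(U)$. Take one of them. If $h(z)>h(z')$, put $s=\min\{h(z)-h(z'),1/2\}$. Monotonicity of $F$ gives, for $0\le u\le1/2$,
$$|F(u+h(z))-F_0(u)|+|F(u+s+h(z'))-F_0(u+s)|\ge cs .$$
Hence $X=h(Z)-h(Z')$, with $Z'$ an independent copy of $Z$, satisfies $E\min(X^2,1)\le C\rho^2$. In both models $EX^4\le CEX^2$. Since $X^2\le A\min(X^2,1)+X^4/A$ for $A\ge1$, we get $\|h\|_2\le C\rho$.

By Markov's inequality, some $z$ has both $|h(z)|\le C\rho$ and conditional squared error at most $C\rho^2$. For small $\rho$ this gives $\int_{\mathbb I}(F-F_0)^2\le C\rho^2$. As $F$ is monotone and $F_0$ is Lipschitz,
$$\sup|F-F_0|\le C\rho^{2/3},\qquad F(-\tau/2)+1-F(1+\tau/2)\le C\rho.\tag{5}$$
It remains to show that the fitted function lies in $\mathcal F_\rho$ with $\rho=O_p(\rho_n)$.

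*Bracketing.* If $\|h-h'\|_\infty\le\epsilon^2$, then $F(U+h)$ lies between the functions $F(U+h'\pm\epsilon^2)$, whose distance is at most $C\epsilon$. Monotone functions have bracketing entropy $C/\epsilon$ under any law [18, Theorem 2.7.5]. So the whole class has bracketing entropy at most $C/\epsilon$ under A5, and at most $C/\epsilon+Cd\log(n/\epsilon)$ under A3.

For each value of $\Delta$, the loss is monotone and 2-Lipschitz in the fitted value. Lemma 3.4.2 and Theorem 3.4.1 of [18] therefore give the rate $\omega$ under A5, and the rate $\omega+(d\log n/n)^{1/2}$ under A3.

*Removing the logarithm under* A3. Let $\rho_n\le\rho\le\rho_n\log n$. For a member of $\mathcal F_\rho$ put $\Lambda(s)=\int\{F(v+s)-F(v)\}^2dv$. The bound on $\int_{\mathbb I}(F-F_0)^2$ and (5) give $\Lambda(\rho)\le C\rho^2$.

Increments of $F$ are nonnegative, so $\Lambda$ is increasing and $j\Lambda(s)\le\Lambda(js)\le j^2\Lambda(s)$ for integers $j\ge1$. Thus $\Lambda(s)\le C(\rho s+s^2)$, and
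$$\|F(U+h)-F(U+h')\|_2^2\le C\rho\|h-h'\|_2\quad\text{if }\|h'\|_2\le C\rho.$$
So $\mathcal F_\rho$ has $L_2(P)$ entropy at most $C/\epsilon+Cd\log(C\rho/\epsilon)$. By (3) and (5), its members differ uniformly by at most $n^{-c}$.

Chain with Bernstein's inequality down to resolution $\rho/\log n$, and apply [18, Lemma 3.4.2] to the remaining differences. The expected supremum of $\sqrt n(\mathbb P_n-P)$ over the excess losses of $\mathcal F_\rho$ is then at most
$$C(\sqrt\rho+\rho\sqrt d)+Cn^{-c-1/2}(\rho^{-1}+d)\log^2n\le C(\sqrt\rho+\rho\sqrt d).$$
Peeling over this range of $\rho$ gives the rate $\rho_n$. ∎

### A.2. The local criterion

Fix a constant $K_1$, on which later constants may depend. Call $h$ *admissible* if $\|h\|_2\le K_1\omega$ and $\|h\|_\infty\le1/\log n$.

If $\|h\|_\infty<\tau$, observations with $V_i$ to the left of $\mathbb I$ have $\Delta_i=0$, and those to the right have $\Delta_i=1$. They are fitted exactly. So $S(h)$ depends only on the observations with $U_i\in[-2\tau,1+2\tau]$, a region of probability $\pi_0\le1-c$.

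In the *Poisson model* the sample size is $\operatorname{Poi}(n)$. The probability of $j$ observations in this region in the original model, divided by that in the Poisson model, is
$$P\{\operatorname{Poi}(n-n\pi_0)=n-j\}/P\{\operatorname{Poi}(n)=n\}\le C.$$
Upper bounds on probabilities of events determined by these observations therefore transfer to the original model, up to a constant factor. **Technical tools 2–5 refer to the Poisson model.**

For $0<t<1$ put $u_t=F_0^{-1}(t)$, $\ell_t=-\log\{t(1-t)\}$ and
$$R_t(h,u)=\sum_i(\Delta_i-t)1\{V_i\le u\}+t\sum_i(1-\Delta_i).$$
We use the level-set form of isotonic regression (see [10]):
$$S(h)=2\int_0^1\min_uR_t(h,u)\,dt.\tag{6}$$
Indeed, $(\Delta-p)^2=2\int_0^1[(\Delta-t)1\{p\le t\}+t(1-\Delta)]\,dt$, and the minimizing sets $\{i:V_i\le u\}$ increase with $t$. For admissible $h$ we may and do restrict $u$ to $\mathbb I$.

**Technical tool 2** (Mean)**.** *For admissible $h$ with $Eh(Z)=0$,*
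$$cn\|h\|_2^2\le ES(h)-ES(0)\le Cn\|h\|_2^2 .$$

**Proof.** Let $\bar h(u)=E\{h(Z)|U=u\}$. By A2, $\bar h$ and its first two derivatives are $O(\|h\|_2)$ on $[-3\tau,1+3\tau]$. So $u+\bar h(u)$ is increasing there, and the indices $U_i+\bar h(U_i)$ give the criterion value $S(0)$.

Let $\mu_0$ and $\mu_1$ be the intensity measures of $(U+\bar h(U),\Delta)$ and $(V,\Delta)$ on $\mathbb I\times\{0,1\}$. For label 1 put $A(u|z)=F_0(u)q(u|z)$; for label 0 replace $F_0$ by $1-F_0$. Put $\bar A(u)=EA(u|Z)$. These functions are Lipschitz, and their derivatives have uniformly bounded variation. The two intensities at $v$, divided by $n$, are
$$\frac{\bar A(u)}{1+\bar h'(u)}\ \text{ where } u+\bar h(u)=v,\qquad\text{and}\qquad EA(v-h(Z)|Z).$$
By Taylor expansion, each equals $\bar A-(\bar A\bar h)'$ up to $O(\|h\|_2^2)$ in $L_1(\mathbb I)$. Hence $\mu_1-\mu_0$ has total variation at most $Cn\|h\|_2^2$.

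Along $\mu_s=(1-s)\mu_0+s\mu_1$, the derivative of the expected criterion is the integral against $\mu_1-\mu_0$ of the expected cost of adding one point $(v,\Delta)$ [12, Chapter 19]. This cost lies between the squared residuals at that point of the isotonic fits with and without it.

The measures $\mu_s/n$ approach the law of $(U,\Delta)$ on $\mathbb I\times\{0,1\}$ in total variation. By the uniform law of large numbers for monotone functions, both fits converge in probability to $F_0$ in $L_2(\mathbb I)$, and hence uniformly, as in (5). The expected cost is therefore $(\Delta-F_0(v))^2+o(1)$, uniformly in $v$, $s$ and $h$. Up to $o(\|h\|_2^2)$, it follows that $\{ES(h)-ES(0)\}/n$ equals
$$E\{F_0(U+h)-F_0(U)\}^2-E\{F_0(U+\bar h(U))-F_0(U)\}^2=E[f_0^2(U)\operatorname{var}\{h(Z)|U\}]+o(\|h\|_2^2).$$
For $U\in[0,1]$, the conditional variance lies between $K^{-2}\|h\|_2^2$ and $K^2\|h\|_2^2$. ∎

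**Technical tool 3** (Localization and persistence)**.**

(a) *Let $h$ be admissible and $y\ge1$. The probability that some $u\in\mathbb I$ satisfies both $|F_0(u)-t|\ge y\omega$ and $R_t(h,u)\le R_t(h,u_t)$ is at most $Ce^{-cy^3}$.*

(b) *Let $X(s)$, $0\le s\le L$, be the sum of the marks in $[0,s]$ of a simple Poisson process with marks in $[-1,1]$. Suppose $EX(s)\le\mu s$ and $\operatorname{var}X(s)\ge vs$, with $\mu,v>0$. Then, for $a\ge0$,*
$$P(\inf X\ge-a)\le C(a+1)\{\mu/v+(vL)^{-1/2}\}.$$

**Proof.** (a) We may assume that $y$ is large and $y\omega\le1$. Take $u>u_t$ with $F_0(u)-t\ge y\omega$; the other side is symmetric. Then $u-u_t\ge cy\omega$. The process $R_t(h,u)-R_t(h,u_t)$ has independent increments and variance at most $Cn(u-u_t)$. Its mean is at least
$$n\int_{u_t}^u\{c(F_0(v)-t)-C\omega\}\,dv\ge cny\omega(u-u_t).$$
Bernstein's maximal inequality on dyadic ranges of $u-u_t$ bounds the probability by $\sum_{j\ge0}e^{-c2^jy^3}$.

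(b) Put $\lambda=6\mu/v+(6/(vL))^{1/2}$. We may assume $\lambda\le1$. Then
$$\kappa(s):=\log Ee^{-\lambda X(s)}\ge s(\lambda^2v/3-\lambda\mu)\ge s/L.$$
Stop the martingale $e^{-\lambda X(s)-\kappa(s)}$ when $X$ first falls below $-a$, or at $L$. If $p$ is the probability to be bounded, this gives $1\le e^{\lambda(a+1)}(1-p+p/e)$. So $p\le2\lambda(a+1)$. ∎

The next bound says that a perturbation has only its typical size at a minimizer. A supremum over $u$ would cost a logarithm. Put $W_{t,y}=[u_t-y\omega,u_t+y\omega]$.

**Technical tool 4** (Perturbation at a minimizer)**.** *Let $h,h'$ be admissible and $\eta=h'-h$. Suppose $n^{-1}\le\delta\le\omega$, $\|\eta\|_1\le\delta$ and $\|\eta\|_2^2\le\omega\delta$. Let $y\ge1$ and $W_{t,y}\subset[0,1]$. Let $D$ be the largest value of $|R_t(h',u)-R_t(h,u)|$ over the minimizers $u$ of $R_t(h,\cdot)$ on $W_{t,y}$. Then, for $p\ge1$,*
$$\|D\|_p\le C\big\{\sqrt{n\delta}\,(\sqrt{p+\ell_t}+y)+p+\ell_t\big\}.$$

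**Proof.** Put $V_i'=U_i+h'(Z_i)$. Consider a *cell*, meaning an interval of length at most $\delta$ on which $|F_0-t|\le Cy\omega$. Let $I$ be the set of observations for which either $V_i$ is within $2\delta$ of the cell, or the segment from $V_i$ to $V_i'$ meets the cell. Define
$$Q=\sup_w\Big|\sum_{i\in I}(\Delta_i-t)1\{V_i\le w\}\Big|+\sup_w\Big|\sum_{i\in I}(\Delta_i-t)1\{V_i'\le w\}\Big|.$$
On the cell, $|R_t(h',\cdot)-R_t(h,\cdot)|\le Q$.

The expected size of $I$ is at most $Cn\delta$. The means of the two sums are bounded in absolute value by
$$CnE\{(\delta+|\eta|)(y\omega+|h|+|\eta|)\}\le Cny\omega^{3/2}\delta^{1/2}=Cy\sqrt{n\delta}.$$
Both sums have independent increments in $w$, so Bernstein's maximal inequality gives
$$\|Q\|_p\le C\{\sqrt{n\delta}\,(\sqrt p+y)+p\}.\tag{7}$$

Divide $W_{t,y}$ into $J=\lceil2y\omega/\delta\rceil$ equal cells, with variables $Q_j$, and put $\bar Q_j=1+Q_j/\sqrt{n\delta}$. Start at distance $2\delta$ from cell $j$ and move outwards, in the order of the $V_i$, to the ends of $W_{t,y}$. Sum $\Delta_i-t$ to the right and $t-\Delta_i$ to the left, omitting the observations in $I$. If cell $j$ contains a minimizer, both processes stay at or above $-2Q_j$.

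The two processes and $Q_j$ are independent, because they use disjoint parts of the Poisson process. The mean rates are at most $Cny\omega$ in absolute value. The variance rates are at least $cne^{-2\ell_t}$: points with $|\eta|\le2\delta$ are not omitted, and $P(|\eta|\le2\delta)\ge1/2$. Also $y\omega\sqrt{n\delta}\le Cy^{3/2}J^{-1/2}$. Technical tool 3(b) now yields
$$P(\text{cell $j$ contains a minimizer}\mid Q_j)\le\frac{Ce^{4\ell_t}y^3\bar Q_j^2}{\sqrt{j(J+1-j)}}.$$
On a side with fewer than ten cells we have used the trivial bound 1.

The sum over $j$ of $\{j(J+1-j)\}^{-1/2}$ is bounded. Therefore
$$ED^{p'}\le Ce^{4\ell_t}y^3(n\delta)^{p'/2}\max_jE\bar Q_j^{p'+2}.$$
Take $p'=p+\ell_t+\log y$ and use (7). The factors $(e^{4\ell_t}y^3)^{1/p'}$ and $\|\bar Q_j\|_{p'+2}^{2/p'}$ are bounded, which gives the claim. ∎

Now let $G(h)=S(h)-ES(h)$, and define
$$\nu(\eta)=\|\eta\|_1+\omega^{-2}\|\eta\|_3^3+\|\eta\|_\infty^2,\qquad \Phi(x,\delta)=\sqrt{xn^{2/3}\delta}+x\sqrt{n^{1/3}\delta}+xn^{-1/6}+1 .$$

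**Technical tool 5** (Increments)**.** *For admissible $h,h'$ and $\log n\le x\le n^{2/5}$,*
$$P\{|G(h')-G(h)|>C\Phi(x,\nu(h'-h))\}\le e^{-x}.$$

**Proof.** We use a multiscale version of the blocking argument of [8]. A failure probability $n^Ce^{-x}$ is enough, because the proof also applies to constant multiples of $x$. Put $\eta=h'-h$.

First suppose $\|\eta\|_\infty\le\omega$. Put $\delta=\max(\|\eta\|_1,n^{-1})$, so that $\Phi(x,\delta)\le C\Phi(x,\|\eta\|_1)$. By (6), we must control $\int_0^1D_t\,dt$, where
$$D_t=\min_uR_t(h',u)-\min_uR_t(h,u).$$

*Truncation.* Let $y_1$ be the least power of two exceeding $C_0x^{1/3}$, with $C_0$ large. Then $y_1\omega=o(n^{-1/6})$. Call $t$ *interior* if $n^{-1/6}\le t\le1-n^{-1/6}$. Restrict both minima to $W_{t,y_1}$ for interior $t$, and to $\{u\in\mathbb I:|F_0(u)-t|\le y_1\omega\}$ for other $t$.

By Technical tool 3(a), this changes the integral by a variable of $L_1$ norm at most $Cne^{-cy_1^3}\le e^{-x}$. After centering, that variable exceeds 1 in absolute value with probability at most $2e^{-x}$.

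*Levels that are not interior.* The restricted difference is bounded by the maximum of $Q$ over at most $Cn$ cells. By (7) with $p=x\ge\log n$, the integral over these levels has $L_x$ norm at most $Cn^{-1/6}(\sqrt{xn\delta}+x)$. This is at most $C\Phi(x,\delta)$, and Markov's inequality applies.

*Interior levels.* Let $D_{t,y}$ be the difference of the minima over $W_{t,y}$, and set $D_{t,1/2}=0$. Write $D_{t,y_1}$ as the sum of $D_{t,y}-D_{t,y/2}$ over $y=1,2,4,\dots,y_1$. For each $y$, divide the interior levels into intervals $B$ of length between $y\omega$ and $2y\omega$, and put
$$X_{y,B}=\int_B(D_{t,y}-D_{t,y/2})\,dt,\qquad \ell_B=\sup_{t\in B}\ell_t .$$
Since $\|\eta\|_\infty\le\omega$, $D_{t,y}$ depends only on observations with $|V_i-u_t|\le(y+1)\omega$. For fixed $y$, the $X_{y,B}$ thus split into a bounded number of families of independent variables.

Technical tool 4, applied to $(h,h')$ and to $(h',h)$, bounds the moments of $D_{t,y}$. By Technical tool 3(a), $P(D_{t,y}\ne D_{t,y/2})\le Ce^{-cy^3}$. The Minkowski and Cauchy–Schwarz inequalities give
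$$\|X_{y,B}\|_p\le Cy\omega\big\{\sqrt{n\delta}(\sqrt{p+\ell_B}+y)+p+\ell_B\big\}e^{-cy^3/p}\le b_y(p+\ell_B),$$
where $b_y=C\omega(\sqrt{n\delta/y}+y)$. The last step uses $e^{-cy^3/p}\le C(p/y^3)^a$ for $a=1/2$ and $a=1$.

So $X_{y,B}-EX_{y,B}$ is sub-gamma, with variance factor $Cb_y^2\ell_B^2$ and scale $Cb_y$ [4, Theorem 2.3]. Also $\sum_B\ell_B^2\le C/(y\omega)$. Outside probability $Ce^{-x}$,
$$\Big|\sum_B(X_{y,B}-EX_{y,B})\Big|\le Cb_y\big\{\sqrt{x/(y\omega)}+x\big\}.$$
Summing over $y$ gives
$$C\big\{\sqrt{xn\omega\delta}+x\omega\sqrt{n\delta}+\sqrt{xy_1\omega}+xy_1\omega\big\}\le C\Phi(x,\delta).$$

*General $\eta$.* Move from $h$ to $h'$ by the steps $\eta_j=\operatorname{sign}(\eta)\min\{(|\eta|-j\omega)_+,\omega\}$, $j\ge0$. The intermediate functions are admissible with constant $2K_1$. For $j\ge1$ we have $\|\eta_j\|_1\le\omega\|\eta\|_3^3/(j\omega)^3$, so
$$\sum_j\|\eta_j\|_1^{1/2}\le C\nu(\eta)^{1/2}.$$
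There are at most $1+\nu(\eta)^{1/2}/\omega$ nonzero steps. Hence the bounds $C\Phi(x,\|\eta_j\|_1)$ for these steps sum to at most $C\Phi(x,\nu(\eta))$. ∎

### A.3. How far the criterion can fall

We return to the original model. Let $\mathcal G\subset\mathcal H$ be a class of admissible functions. A *chain* for $\mathcal G$ is a sequence of finite sets of admissible functions $\mathcal G_0=\{0\},\mathcal G_1,\dots,\mathcal G_L$ such that:

- each $h\in\mathcal G_l$, $l\ge1$, has some $h'\in\mathcal G_{l-1}$ with $\nu(h-h')\le\delta_l$;
- $\log(n|\mathcal G_l|)\le x_l\le n^{2/5}$;
- $\mathcal G_L\subset\mathcal G$ is a supremum-norm $\epsilon$-net of $\mathcal G$, with $n^{-1}\le\epsilon\le\omega$.

Its *cost* is $\Gamma=n\epsilon+\log n+\sum_{l=1}^L\Phi(x_l,\delta_l)$.

**Technical tool 6** (Chaining)**.** *Outside an event of probability $CL/n$, if $\hat h\in\mathcal G$ and $\sup|\hat F-F_0|\le n^{-1/6}$, then*
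$$S(\hat h)-S(0)\ge cn\inf_{\mathcal G}\|h\|_2^2-C\Gamma .$$

**Proof.** Technical tools 2 and 5 and a union bound give this inequality for all $h\in\mathcal G_L$ in place of $\hat h$. Choose $h\in\mathcal G_L$ within $\epsilon$ of $\hat h$. Then
$$S(h)-S(\hat h)\le2\sum_i\{\hat F(V_i+\epsilon)-\hat F(V_i-\epsilon)\}\le2\int\#\{i:|V_i-u|\le\epsilon\}\,d\hat F(u).$$
Divide $[0,1]$ into $s=\lceil n^{1/6}\rceil$ equal intervals, and extend the outer two to half-lines. Each has $\hat F$-mass at most $C/s$. So the integral is at most $C/s$ times the largest number of $V_i$ in a union of $s$ intervals of length $2\epsilon$.

Partition the line into $\lceil1/\epsilon\rceil$ intervals that are equiprobable for $V$. Any such union is covered by $Cs$ of them. By Chernoff's bound and a union bound, all these counts, for all $h\in\mathcal G_L$, are at most $C(ns\epsilon+s\log n+x_L)$ outside probability $1/n$. Hence $S(h)-S(\hat h)\le C\Gamma$. ∎

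From now on,
$$r=d^{1/3}n^{-4/9}\ \text{ under A3},\qquad r=n^{-4m/(9m+3)}\ \text{ under A5}.$$

**Technical tool 7** (A competitor to the truth)**.** *Assume* A5, *or* A3 *with $d=o(n^{1/3})$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$,*
$$P\{S(\hat h)\le S(0)-c_\epsilon nr^2\}\ge1-\epsilon .$$

**Proof.** *Step 1: a cube of perturbations.* We define functions $\psi_1,\dots,\psi_s$, a number $\pi$ and a probability measure $P_0\le CP_Z$.

- Under A3, let $s=\lfloor k/2\rfloor$, $\psi_j=(Z_1^{(2j)}-Z_1^{(2j-1)})/\sqrt s$, $\pi=1$ and $P_0=P_Z$.
- Under A5, let $s=\lceil r^{-1/m}\rceil$, $\psi_j=\psi(sz_2-j+1)$ and $\pi=1/s$. Here $\psi\ne0$ is smooth, supported in $(0,1)$ and odd about $1/2$. Let $P_0$ make $Z_2$ uniform and keep the law of $Z_1$ given $Z_2$.

In both cases, the $P_0$-law of $(\psi_j)$ is invariant under changes of sign of the coordinates, and
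$$\sum_j\psi_j^2\le C,\qquad \sum_j|\psi_j|\le C\sqrt{s\pi},\qquad P_0(\psi_j\ne0)\le\pi,\qquad E_0|\psi_j|\ge c\sqrt{\pi/s}.\tag{8}$$
Also $r=o(\omega)$, $\log n\ll s\ll nr^2$ and $(sn^{2/3}r)^{1/2}\asymp nr^2$.

Let $\rho=ar$, where the small constant $a$ is chosen last. For $\sigma\in\{\pm1\}^s$ put $h_\sigma=\rho\sum_j\sigma_j\psi_j$. Then $\theta_0-h_\sigma\in\Theta$, and $\|h_\sigma\|_2+\nu(h_\sigma)\le C\rho$.

It suffices to prove, in the Poisson model, that $\min_\sigma S(h_\sigma)\le S(0)-c_\epsilon nr^2$ outside probability $C\epsilon+o(1)$. Let $\sigma$ be uniform and independent of the sample. Technical tools 2 and 5 give, with probability tending to one,
$$S(h_\sigma)\le S(0)+\{Ca^2+o(1)\}nr^2.\tag{9}$$

*Step 2: the $(U_i,\Delta_i)$ locate the minimizers.* Let $t\in[1/3,2/3]$ and let $\hat u_t$ minimize $R_t(h_\sigma,\cdot)$. There are constants $y\ge2$ and $B$, depending on $\epsilon$, such that with probability at least $1-\epsilon$ the point $w=\hat u_t$ satisfies
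$$|w-u_t|\le y\omega/2,\qquad R_t(0,w)\le\min_{W_{t,y}}R_t(0,\cdot)+B\sqrt{n\rho}.\tag{10}$$
The first inequality comes from Technical tool 3(a). For the second, let $u^0$ minimize $R_t(0,\cdot)$ on $W_{t,y}$. Then
$$R_t(0,\hat u_t)-R_t(0,u^0)\le\{R_t(0,\hat u_t)-R_t(h_\sigma,\hat u_t)\}+\{R_t(h_\sigma,u^0)-R_t(0,u^0)\},$$
and Technical tool 4 with $\delta=C\rho$ bounds both terms. By Fubini's theorem and Markov's inequality, outside probability $2\epsilon$, (10) holds at $w=\hat u_t$ for at least half of the levels $t\in[1/3,2/3]$.

Divide the line into cells of length $\rho$. *Select* a cell if it contains a point $w$ satisfying (10) for some $t\in[1/3,2/3]$. Selection depends only on the $(U_i,\Delta_i)$.

For the cell $[u,u+\rho]$, any such $t$ lies between the numbers $t^\pm=F_0(u)\pm Cy\omega$. Let $Q$ be the largest oscillation of $R_t(0,\cdot)$ on this cell over $t\in[t^-,t^+]$. It is attained at $t^-$ or $t^+$, so $EQ^2\le C_\epsilon n\rho$.

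Form the partial sums of $\Delta_i-t^-$ to the right of the cell, and of $t^+-\Delta_i$ to its left, in the order of the $U_i$. If the cell is selected, both stay at or above $-B\sqrt{n\rho}-Q$ over a distance $\omega/2$. These two processes and $Q$ are independent. By Technical tool 3(b), the cell is selected with probability at most $C_\epsilon n\rho\omega^2=C_\epsilon\rho/\omega$. So, outside probability $\epsilon$, at most $C_\epsilon/\omega$ cells are selected.

*Step 3: choosing the signs.* By A2, the sample is the union of two independent Poisson processes, one of which has $(U,Z)$-intensity $cn1_{[0,1]}(u)\,du\,P_0(dz)$. Call the points of that process *free*. Their covariates are independent of all the $(U_i,\Delta_i)$. For a free point we can write
$$h_\sigma(Z_i)=\rho\sum_j|\psi_j(Z_i)|\operatorname{sign}(1/2-\zeta_{ij}),$$
where the $\zeta_{ij}$ are independent uniform variables on $[0,1]$. They are independent of $\sigma$, of the $(U_i,\Delta_i)$ and of the $|\psi_j(Z_i)|$.

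*Mark* the free points with $\Delta_i=1$ and $U_i$ within $B_0\rho$ of a selected cell. The constant $B_0$ is fixed in Step 4. *Column* $j$ consists of the $m_j$ marked points with $\psi_j(Z_i)\ne0$. By Step 2 and Chernoff's bound, outside probability $\epsilon+o(1)$, all $m_j$ are at most $\kappa^{-2}$, where
$$\kappa=(C_\epsilon n\pi\rho/\omega)^{-1/2}.$$
Note that $\kappa\le\kappa\sqrt{s\pi}\to0$.

Suppose column $j$ has $N_j$ plus signs. Modify it by giving plus signs to the $\max(N_j,m_j-N_j)$ entries with smallest $\zeta_{ij}$, and minus signs to the others. This moves only marked points, and moves them only to the right. Let $S^+$ be the criterion value for the modified indices.

Let $\hat\sigma_j$ be the majority sign of the $\psi_j(Z_i)$ in column $j$, with ties broken by a fair coin. We claim that
$$(S(0),S(h_{\hat\sigma}))\overset d=(S(0),S^+).\tag{11}$$
Condition on all $(U_i,\Delta_i)$, on which points are free, on the unmarked covariates, and on the marked $|\psi_j(Z_i)|$. Then $\hat\sigma$ is uniform and independent of the array $(\hat\sigma_j\operatorname{sign}\psi_j(Z_i))$ of marked entries. That array has independent exchangeable columns, with $\max(N,m_j-N)$ plus signs for $N\sim\operatorname{Bin}(m_j,1/2)$. The pair formed by $\sigma$ and the modified array has the same conditional law. This proves (11).

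Call column $j$ *good* if all its entries with $\zeta_{ij}\le1/2+\kappa$ receive plus signs. A sufficient condition is
$$\sum_{i\text{ in column }j}\big(1\{\zeta_{ij}\le1/2\}+1\{\zeta_{ij}\le1/2+\kappa\}\big)\le m_j .$$
When $m_j\kappa^2\le1$, this has conditional probability at least an absolute constant $c_0>0$. For large $m_j$ this follows from the Berry–Esseen theorem, and for the other $m_j$ from the lower bound $4^{-m_j}$. The columns are conditionally independent. So, outside a further probability $o(1)$, at least $c_0s/2$ columns are good.

*Step 4: counting crossings.* For a fixed set $\mathcal J$ of at least $c_0s/2$ columns and a free point $i$, put
$$w_i=2\rho\sum_{j\in\mathcal J}|\psi_j(Z_i)|1\{1/2<\zeta_{ij}\le1/2+\kappa\}.$$
By (8), $Ew\ge c\rho\kappa\sqrt{s\pi}$. Given the absolute values $|\psi_j|$ and that one specified $\zeta_j$ lies in $(1/2,1/2+\kappa]$, the mean of $|h_\sigma|+w$ is at most $C\rho$, again by (8). Thus $E\{w(|h_\sigma|+w)\}\le C\rho\,Ew$. For a large constant $B_0$, not depending on $\epsilon$ or $a$, this gives
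$$E[w1\{|h_\sigma|+w\le B_0\rho\}]\ge Ew/2 .$$

For $u$ with $1/4\le F_0(u)\le3/4$, count the free points satisfying
$$\Delta_i=1,\qquad |h_\sigma(Z_i)|+w_i\le B_0\rho,\qquad V_i\le u<u+n^{-1}<V_i+w_i,$$
where $V_i=U_i+h_\sigma(Z_i)$. The count is Poisson, with mean at least
$$cn\rho\kappa\sqrt{s\pi}-C\ge c_\epsilon'\sqrt a\,nr^2.$$
Here $c'_\epsilon$ does not depend on $a$. Since $nr^2\gg s+\log n$, with probability tending to one the count is at least half this bound, for all $\mathcal J$ and all such $u$ on a grid of mesh $1/n$.

Now let $\mathcal J$ be the set of good columns. Take a level $t$ at which $\hat u_t$ satisfies (10), and the grid point $u$ with $u\le\hat u_t<u+1/n$. Every counted point has $|U_i-\hat u_t|\le B_0\rho$, so it is marked. It moves right by at least $w_i$ and so crosses $\hat u_t$. Each crossing lowers $R_t$ at $\hat u_t$ by $1-t\ge1/3$.

Moving points with $\Delta_i=1$ to the right never increases any $R_t(u)$. By (6), outside probability $3\epsilon+o(1)$,
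$$S^+\le S(h_\sigma)-c\,c_\epsilon'\sqrt a\,nr^2 .$$
Choose $a$ so small that $cc_\epsilon'\sqrt a>2Ca^2$, and apply (9) and (11). ∎

### A.4. Proofs of the theorems

**Proof of Theorem 1.** For $d>n^{1/3}$ the upper bound is Technical tool 1. Let $d\le n^{1/3}$, so that $d\le nr^2$, and put $\hat b=\beta_0-\hat\beta$. For large $K_1$, Technical tool 1 shows that, with probability close to one, $\hat h$ is admissible and $\sup|\hat F-F_0|\le n^{-1/6}$.

By (3), $\nu(h)\le C|b|$ when $|b|\le C\omega$. For an admissible class inside $\{|b|\le\rho\}$, use Euclidean nets of radii $2^{-l}\rho$. Then $x_l=Cdl$ and $\delta_l=C2^{-l}\rho$, and $L=O(\log n)$ steps reach $\epsilon=1/n$. The cost is
$$\Gamma\le C\sqrt{dn^{2/3}\rho}+o(d)\le nr^2\{C\sqrt{\rho/r}+o(1)\}.$$
Apply Technical tool 6 to the $O(\log n)$ dyadic shells $\rho/2<|b|\le\rho$ with $Ar\le\rho\le C\omega$. For large $A$, $\hat b$ lying in any of them would give $S(\hat h)>S(0)$, which is impossible. This proves the upper bound.

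Now let $d=o(n^{1/3})$. For small $a>0$, consider
$$\mathcal G=\big\{b:\ |b|\le Ar,\ \ \#\{j:|b^{(j)}|>ar/\sqrt k\}\le ak\big\}.$$
Each member is within $ar$ of a vector supported on at most $ak$ blocks. So $\mathcal G$ is covered by $\exp\{Cad\log(eA/a)\}$ balls of radius $2ar$. Take $\mathcal G_1$ to contain one member of $\mathcal G$ from each ball that meets it, and continue with nets of radii $2^{-l}ar$. This chain has cost
$$\Gamma\le nr^2\big\{C\sqrt{Aa\log(eA/a)}+o(1)\big\}.$$

Given $\epsilon>0$, choose $A$ from the upper bound. Then choose $a$ so small that $C\Gamma<c_\epsilon nr^2$. Technical tools 6 and 7 exclude $\hat b\in\mathcal G$, so for large $n$,
$$P\big(\text{more than $ak$ blocks satisfy }|\hat b^{(j)}|>ar/\sqrt k\big)\ge1-3\epsilon.\tag{12}$$
On this event $|\hat b|\ge a^{3/2}r$. ∎

**Proof of Theorem 2.** Let $\tilde b$ be uniform on the set of minimizers of $S$ over $\{|b|\le\rho_n\log n\}$. By Technical tool 1, we can couple it with $\hat b$ so that $P(\tilde b=\hat b)\to1$.

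On this ball $\|h\|_\infty\le C\sqrt d\,\rho_n\log n\to0$. So $S$ depends only on the observations with $U_i\in[-2\tau,1+2\tau]$. By A4, their covariates are i.i.d. with law $P_Z$, independently of their number and of their $(U_i,\Delta_i)$. Permuting blocks preserves $P_Z$. Hence $\tilde b^{(1)},\dots,\tilde b^{(k)}$ are exchangeable.

It follows that $E(|\tilde b^{(1)}|^2\mid|\tilde b|)=|\tilde b|^2/k$. Markov's inequality and Theorem 1 give (i). Exchangeability and (12), with $\epsilon=1/10$, give $P(|\tilde b^{(1)}|>ar/\sqrt k)\ge a/2$ for large $n$, which yields (ii).

Finally, $\sqrt n\,d^{-1/6}n^{-4/9}=(n^{1/3}/d)^{1/6}$. So sufficiency in (iii) follows from (i). Necessity follows from (ii), applied along a subsequence on which $dn^{-1/3}\to0$. ∎

**Proof of Theorem 3.** Put $l=\lceil(1-\alpha)k\rceil$. The variables $|v'\tilde b^{(j)}|$ are exchangeable. They are almost surely distinct, because $\tilde b$ has a Lebesgue density given the data.

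On $\{\tilde b=\hat b\}$, the interval covers $v'\beta_0^{(1)}$ exactly when $|v'\tilde b^{(1)}|$ has rank at most $l$ among them. That event has probability $l/k\to1-\alpha$. Also $(k-l)\hat c_\alpha^2\le|v|^2|\hat b|^2$, and Theorem 1 bounds the right side. ∎

**Proof of Theorem 4.** As before, Technical tool 1 and (4) let us assume that $\hat h$ is admissible and $\sup|\hat F-F_0|\le n^{-1/6}$.

Consider an admissible subclass of $\mathcal H$ on which $\|h\|_2\le\rho$, where $ar\le\rho\le C\omega$ for a fixed $a>0$. Use supremum-norm nets of radii $2^{-l}\rho$, down to $\epsilon\asymp r^2/\log n$. By (4) we may take
$$x_l=C(2^{-l}\rho)^{-1/m},\qquad \delta_1=C(\rho+n^{2/3}\rho^{3-1/(2m)}),\qquad \delta_l=C2^{-l}\rho\quad(l\ge2).$$
Since $m\ge2$, we have $x_1=O(n^{4/21})$ and $x_L=O(n^{8/21}\log n)$, so $x_L\le n^{2/5}$.

The first terms of the $\Phi(x_l,\delta_l)$ sum to at most
$$Cn^{1/3}\rho^{(m-1)/(2m)}+Cn^{2/3}\rho^{3/2-3/(4m)}.$$
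The second terms sum to at most $C(x_1/n^{1/3})^{1/2}\log n=o(1)$ times this. The third terms sum to at most $Cx_Ln^{-1/6}$, which is $o(nr^2)$ because
$$\frac8{9m+3}-\frac16<\frac{m+3}{9m+3}.$$
Moreover, $n^{1/3}r^{(m-1)/(2m)}=nr^2$, and $n^{2/3}r^{3/2-3/(4m)}\le nr^2$ for $m\ge2$. Therefore
$$\Gamma\le Cnr^2\big\{(\rho/r)^{(m-1)/(2m)}+(\rho/r)^{3/2-3/(4m)}+o(1)\big\}.\tag{13}$$
Both exponents lie in $(0,2)$. Technical tool 6 on dyadic shells gives $\|\hat h\|_2=O_p(r)$. By (4), this proves both upper bounds.

For the lower bound, let $\mathcal G=\{h\in\mathcal H:|b|\le Ar,\ \|h_2\|_2\le ar\}$. Start the chain with the functions $b'(z_1-EZ_1)$, for $b$ in an $ar$-net of $\{|b|\le Ar\}$. This net has bounded size, so the first link costs $O(\sqrt{n^{2/3}r\log n})=o(nr^2)$.

Continue with supremum-norm nets of $\mathcal G$ of radii $2^{-l}ar$. The remaining cost is bounded by (13) with $\rho=Car$. Thus $\Gamma/(nr^2)$ is arbitrarily small for small $a$ and large $n$.

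By Technical tools 6 and 7, $\limsup_nP(\hat h\in\mathcal G)\to0$ as $a\to0$, for each $A$. Since $|\hat b|=O_p(r)$ and $\|\hat h_2\|_2=\operatorname{sd}(\hat g-g_0)$, the lower bound follows. ∎
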